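# A Short Proof of the Unbounded Gain from Lookahead in Active Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In *active search*, a fixed budget of label queries is spent on finding as many members of a chosen class as possible. Garnett et al. (2012) proved that whenever $\ell<m$, the $m$-step lookahead policy can find more targets in expectation than the $\ell$-step policy by an arbitrarily large factor.

We give a shorter, self-contained proof. The points are divided into blocks, exactly one of which holds the targets. The value of a plan is then a sum with one term per query, and the terms can be maximized separately. This one sum determines both what each policy does and what it earns. With a budget of $t$ queries, the resulting ratio is at least $(t+1)/(2\ell+1)$, however ties are broken.

## 1. Introduction

When screening compounds or auditing transactions, each label is expensive, and success is measured by the number of valuable items found. The Bayesian optimal policy for such a search plans through the entire remaining budget, which is rarely feasible. A standard substitute plans a few queries ahead, makes the first of them, and then plans again.

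The main theorem of Garnett et al. (2012) says that this truncation can be very costly: whatever the horizon, a single further step of lookahead can multiply the expected number of discoveries by any prescribed factor. Their proof uses independent "clumps" of identically labeled points. A policy may then find targets in many different clumps, so its decisions and its total reward each need their own analysis.

We replace independent clumps with mutually exclusive ones. The first target found now reveals every label, so a policy only has to decide where to look until that happens. Each decision comes down to comparing the number of queries left in the horizon with $\ell+\tfrac12$. The proof needs no auxiliary lemma or limiting argument, and the only sum it evaluates is $1+2+\dots+t$.

Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 describes the lookahead policies. In Section 5 we work through a small example and then state and prove the theorem.

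## 2. Problem Definition

An instance consists of a finite set of points $\mathcal X$ and a known prior $\mathcal P$ on an unknown subset $\mathcal R\subset\mathcal X$ of *targets*. Querying a point $x$ reveals its label $y$, which is $1$ if $x\in\mathcal R$ and $0$ otherwise. We query $t$ distinct points in sequence, and each choice may depend on the labels already seen. The utility of the observations $\mathcal D\triangleq\{(x_i,y_i)\}$ is

$$u(\mathcal D)\triangleq\sum_i y_i .$$

## 3. Related Work

The theorem is due to Garnett et al. (2012), and theirs is the only earlier proof we know. We take two ideas from it: clumps of points that share a label, and the use of small, likelier groups to distract a short-sighted policy from large ones. Their instance has independent clumps of sizes $t$ and $\ell$, which consist of targets with probabilities $\varepsilon$ and $\delta$, respectively. They bound the reward of the $m$-step policy by a weighted geometric sum, and that of the $\ell$-step policy through an auxiliary random string. An inequality between $\ell$-step utilities identifies the choices of one policy, and a lemma on the existence of a suitable $\varepsilon<\delta$, stated without a full proof, identifies those of the other. Finally they take $\delta$ small and $t$ large. In our argument, formula (1) below replaces all of these steps.

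Jiang et al. (2017) showed that no polynomial-time policy with access to conditional marginal probabilities comes within a constant factor of the optimal policy, and Nguyen & Garnett (2023) extended this to concave utilities. Their instances, like ours, hide one large group of targets among many candidates, but they also encode its location in a secret set of points. These results use the fully optimal policy as the benchmark, so they do not separate two fixed horizons.

A prior that places a single object in one of several boxes is the classical model of discrete search (Black, 1965), which has also been studied with box-dependent rewards (Ross, 1969). From that literature we borrow the device of describing a policy by the list of places it inspects as long as it finds nothing. Our contribution is to apply this device to the comparison of horizons. The proof assumes no result from any of these papers.

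## 4. The Lookahead Policies

Suppose we have observed $\mathcal D$ and at least $h$ queries remain. An *$h$-query plan* is a rule for choosing the next $h$ queries adaptively. Its *value* is the expected number of targets among those queries, conditioned on $\mathcal D$. A plan is *optimal* if no other $h$-query plan has greater value.

With $s$ queries left in the budget, the *$k$-step lookahead policy* sets $h=\min(k,s)$ and makes the first query of an optimal $h$-query plan. It then observes the label and plans afresh. This is the policy of Garnett et al. (2012): their $h$-step expected utility of a point $x$ is $u(\mathcal D)$ plus the greatest value of an $h$-query plan that begins at $x$.

Following their notation, we write $\mathbb E_{\mathcal D}[u(\mathcal D)\mid k,t,\mathcal P]$ for the expected utility of the $k$-step policy with budget $t$. Ties may be broken by any rule. We treat plans and policies as deterministic. The expected utilities computed below do not depend on the rule, so they also hold for random tie-breaking.

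## 5. The Gain from Looking Further Ahead

We begin with a six-point example. There are two isolated points and two pairs, and exactly one of these four blocks is the set of targets. Each isolated point has probability $3/10$ of being that block, and each pair has probability $2/10$. The budget is two queries.

The one-step policy tries an isolated point and, if that fails, the other one. It earns $\tfrac3{10}+\tfrac3{10}$ in expectation. The first query is better spent on a pair, because a success there yields two targets. The last query can yield only one target, so after a failure it is best spent on an isolated point. The two-step policy does exactly this and earns $2\cdot\tfrac2{10}+\tfrac3{10}$.

Each query contributed its own term: the prior probability of the block tried, times the number of targets that a success would yield. Larger blocks and a larger budget turn this observation into the general result.

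**Theorem 1** (Garnett et al., 2012)**.** *For all positive integers $\ell<m$ and every $q>0$, there are a prior $\mathcal P$ and a budget $t$ for which*

$$\frac{\mathbb E_{\mathcal D}\big[u(\mathcal D)\mid m,t,\mathcal P\big]}{\mathbb E_{\mathcal D}\big[u(\mathcal D)\mid \ell,t,\mathcal P\big]}>q .$$

*Proof.* Put $w\triangleq\ell+\tfrac12$ and fix an integer $t\ge\max(m,2wq)$. Let $\mathcal X$ consist of $2t$ disjoint *blocks*:

- $t$ *singletons*, each with one point and weight $w$;
- $t$ *clumps*, each with $t$ points and weight $1$.

Under $\mathcal P$, the target set $\mathcal R$ is exactly one block, drawn with probability proportional to its weight. We say that a query *opens* a block if it is the first query made in that block.

The first target found reveals $\mathcal R$. If $\mathcal R$ is a singleton, nothing is left to find. If it is a clump, it has enough points to fill the rest of the budget. From then on every optimal plan, and hence every lookahead policy, queries only that clump.

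Now suppose that no target has been found and at least $h$ queries remain. The opened blocks are ruled out, and each unopened block has posterior probability equal to its weight divided by $W$, the total unopened weight. Take any $h$-query plan, and let $z_h,z_{h-1},\dots,z_1$ be the points it queries, in that order, if every label is $0$. The plan finds its first target at $z_s$ exactly when $z_s$ opens a block and that block is $\mathcal R$. For a singleton, this event has probability $w/W$ and yields one target in total. For a clump, it has probability $1/W$ and yields at most $s$ targets. Summing over these disjoint events gives

$$\text{value}\;\le\;\frac1W\sum_{s=1}^{h}c_s,\qquad
c_s\triangleq\begin{cases}w&\text{if $z_s$ opens a singleton,}\\ s&\text{if $z_s$ opens a clump,}\\ 0&\text{otherwise,}\end{cases}\tag{1}$$

with equality if the plan stays in a clump after finding a target there.

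There are $t$ blocks of each kind and only $t$ queries in all, so every query can open a block of either kind, whatever came before. Some plan therefore attains equality in (1) with $c_s=\max(w,s)$ for every $s$. It follows that every optimal plan has $c_h=\max(w,h)$. Since $\ell<w<\ell+1$, *an optimal plan begins by opening a singleton if $h\le\ell$, and by opening a clump if $h>\ell$.*

Consequently, until it finds a target, the $\ell$-step policy always opens a singleton. The $m$-step policy, with $s$ queries left, has horizon $\min(m,s)$, which exceeds $\ell$ exactly when $s$ does. Until it finds a target, it thus opens a clump if $s>\ell$ and a singleton otherwise.

Viewed from the start of the search, each policy is itself a $t$-query plan for which (1) is an equality. The $\ell$-step policy has $c_s=w$, the $m$-step policy has $c_s=\max(w,s)$, and both have $W=t(w+1)$. Hence

$$\frac{\mathbb E_{\mathcal D}\big[u(\mathcal D)\mid m,t,\mathcal P\big]}{\mathbb E_{\mathcal D}\big[u(\mathcal D)\mid \ell,t,\mathcal P\big]}
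=\frac{\sum_{s=1}^t\max(w,s)}{tw}
\ge\frac{1+2+\dots+t}{tw}
=\frac{t+1}{2w}>q. \qquad\square$$

The proof gives somewhat more than the statement. The prior depends only on $\ell$ and $t$, and it has just $2t$ outcomes. On this instance, every horizon up to $\ell$ earns $w/(w+1)$, which is less than one target however large the budget. Every horizon beyond $\ell$ maximizes (1) for $h=t$, and so is optimal among *all* policies. The whole gap between greedy and optimal search, a factor of at least $(t+1)/(2\ell+1)$, therefore appears in the single step from horizon $\ell$ to horizon $\ell+1$.

## 6. Conclusion

We have given a short proof of the theorem of Garnett et al. (2012) that any increase in lookahead can improve active search by an unbounded factor. When exactly one block contains the targets, the value of a plan splits into one term per query. Placing the weight of a singleton between $\ell$ and $\ell+1$ then fixes every decision of both policies, and the same sum gives their expected utilities exactly. The separation holds for every pair of horizons $\ell<m$ and every tie-breaking rule, and it grows linearly with the budget.
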